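# On the Effect of Weights on the Complexity of the Elzinga-Hearn Algorithm in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case number of iterations that the Elzinga-Hearn algorithm needs to solve a planar Euclidean 1-center problem within relative error $\epsilon$. The algorithm is taken in exchange form, in exact arithmetic, keeping only the points that define the current center. With equal weights the number is $\Theta(\log(1/\epsilon))$. With weights in $[1,W]$, for any fixed $W>1$, it is $\Theta(\log^2(1/\epsilon))$. Two arbitrarily close weight values suffice to force $\Omega(n^2)$ iterations, and hence $\Omega(n^3)$ time, on $n$ points.

## Introduction

The weighted 1-center problem asks for the point of the plane whose largest weighted distance to $n$ demand points is least. It can be solved in linear time [7, 11]. A much simpler method, due to Elzinga and Hearn [8], repeatedly exchanges the farthest demand point into a group of at most three. Weighted versions appear in [2, 6, 9].

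Drezner and Shelah [5] studied the method for equal weights. They gave a lower bound of $\Omega(n)$ iterations for the exact problem. For relative error $\epsilon$ they placed the number of iterations between $\log(1/\epsilon)$ and $\log^2(1/\epsilon)$ in order of magnitude, independently of $n$. Their upper bound comes from a first-order calculation in which small terms are neglected. Drezner [4] considered the exchange method for other convex minimax problems. Later analyses of related methods give $O(1/\epsilon)$ iterations in every dimension [1], or a linear rate that depends on the geometry of the input [10]. We know of no work that closes the gap in [5], and of no superlinear lower bound on the number of iterations in the plane.

We ask whether weights change the complexity of the algorithm. They do, however close to each other they are. Let $K(\epsilon,W)$ be the worst-case number of iterations needed for relative error $\epsilon$ when the weights lie in $[1,W]$. For the algorithm as stated in the next section we prove that, as $\epsilon\to0$,

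$$K(\epsilon,1)=\Theta(\log(1/\epsilon)),\qquad K(\epsilon,W)=\Theta(\log^2(1/\epsilon))\quad\text{for each fixed }W>1 .$$

Thus each of the two bounds in [5] is the true answer to one version of the problem. The weighted example also takes at least $n^2/32$ iterations on $n$ points.

Two ideas are taken from [5]: placing points at geometric scales on alternating sides of a diameter, and the observation that a slow iteration requires two nearly opposite points. The product argument in Lemma 2 is Radzik's [12], and the sampling step in Theorem 4 follows Clarkson and Shor [3].

## The weighted algorithm

Each point $p$ of a finite set $P$ has a weight $w_p\in[1,W]$. Put
$$f_p(x)=w_p^2|x-p|^2,\qquad F(x)=\max_{p\in P}f_p(x).$$
The *value* of $I\subseteq P$ is $\min_x\max_{p\in I}f_p(x)$, and its *center* is the unique minimizer. To *reduce* $I$ is to replace it by a minimal subset of the same value. A reduced set has at most three points.

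*Step (1)* Choose at most three points and reduce them to a group $I_0$. Set $k=0$.

*Step (2)* Let $O_k$ and $t_k=r_k^2$ be the center and value of $I_k$.

*Step (3)* Choose $u_k$ maximizing $f_p(O_k)$ over $P$, and put $v_k=F(O_k)-t_k$. If $v_k=0$, stop.

*Step (4)* Reduce $I_k\cup\{u_k\}$ to $I_{k+1}$, increase $k$ by one, and return to Step 2.

This is the algorithm of [5] with weights and with one convention changed. When two points define the center, [5] carries along an unspecified idle third point, whereas we discard it. Our upper bounds are proved for our convention. No idle point occurs in our examples, so the lower bounds hold for both.

As in [5], the error is $\epsilon_k=\min_{i\le k}\sqrt{F(O_i)}/r_k-1$. We define $K(\epsilon,W)$ as the supremum of the first $k$ with $\epsilon_k\le\epsilon$, over all inputs, initial groups and ways of breaking ties. We write $L=\log(1/\epsilon)$. The notation $X\lesssim Y$ means $X\le CY$ for a constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

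## An example with $\Omega(n^2)$ iterations

We first run the algorithm on affine functions of $(x,y)$ in place of the $f_p$. Three affine functions form a *basis* if $0$ is interior to the convex hull of their gradients. Their maximum is then least at the *vertex*, where all three take a common value, the *level*.

Fix a rational $\omega\in(1,2]$ and a sufficiently small rational $\rho>0$ depending on $\omega$. Let $m\ge1$ and $\varphi=\rho^{m+2}$. For $0\le j\le m$, *frame $j$* has coordinates $X,Y$ given by $x=(-\rho)^jX$, $y=\rho^{2j}Y$, and measures values in units of $\rho^{2j}$. Write $Z=X+Y$. *Generation $j$* consists of four functions, which in frame $j$ are

$$a_j=\omega(Z-\varphi X)-2\omega-3,\quad b_j=Z+\varphi X-1,\quad c_j=-Z-1,\quad e_j=Z+2X-9 .$$

In frame $j$, a function of generation $i$ reads

$$w(\eta Y+s\nu X)-\sigma\nu^2,\qquad \nu=(-\rho)^{i-j}. \tag{1}$$

Here $(w,\eta,s,\sigma)$ is $(\omega,1,1-\varphi,2\omega+3)$, $(1,1,1+\varphi,1)$, $(1,-1,-1,1)$ or $(1,1,3,9)$, respectively.

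Write any of these functions in the coordinates $(X,Z)$ of frame $j$. Since $\varphi$ is small, it forms a basis with $a_j,c_j$ if its $X$-coefficient is at least $1/2$. It forms a basis with $b_j,c_j$ if that coefficient is at most $-1/2$.

**LEMMA 1.** *For $j<m$, and however ties are broken, the algorithm goes from $\{a_j,c_j,e_j\}$ to $\{a_{j+1},c_{j+1},e_{j+1}\}$ in at least $j+4$ iterations. Every group on the way is a basis.*

PROOF. We use frame $j$. Implied constants do not depend on $\rho$, $j$ or $m$.

*The jump.* The first vertex is $(X,Y)=(2,0)+O(\varphi)$, at level $-3+O(\varphi)$. There $b_j=1+O(\varphi)$, later generations have values $O(\rho)$, and earlier generations are negative. So $b_j$ enters. The functions $a_j,b_j,c_j$ form a basis, with multipliers proportional to $1,\omega,2\omega$. Its vertex has
$$Z=\frac{2\omega+2}{3\omega+1},\qquad X=-\frac{2Z}{\varphi}<-\frac1\varphi .$$
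There $e_j$ is below the level, so $e_j$ leaves.

*The return.* On the line $b_j=c_j$ we have $Y=-(1+\varphi/2)X$. With $U=-X$, the function (1) exceeds $c_j$ on this line by
$$\kappa U+1-\sigma\nu^2,\qquad \kappa=w\bigl(\eta(1+\varphi/2)-s\nu\bigr)+\varphi/2 .$$
Consider $U\ge1$, no larger than its value just after the jump.

- No function of generation $j$ has positive excess, and $a_j$ has $\kappa>0$.
- In a generation $i<j$ all functions have $|\kappa|\asymp\rho^{i-j}$, and both signs occur. Those with $\kappa<0$ have negative excess. For the others the excess vanishes at some $U\asymp\rho^{i-j}$.
- The function $a_{j+1}$ has $\kappa=\omega(1+\rho)+O(\varphi)$. All other functions of generations after $j$ have $\kappa\le\omega+O(\rho^2)$. So $a_{j+1}$ is the largest of these, and its excess is positive.

Hence the entering function is $a_{j+1}$ or an earlier function with $\kappa>0$. It forms a basis with $b_j,c_j$, and $U$ decreases. The previous third function has $\kappa>0$, so it falls below the level and leaves. This continues until $a_{j+1}$ enters.

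Suppose that $0\le i<j$ and $U\gtrsim\rho^{i-1-j}$. Then some function of generation $i$ has excess $\gtrsim\rho^{i-j}U$, while all later generations have excess $\lesssim\rho^{i+1-j}U$. So the entering function has generation at most $i$. The hypothesis holds for $i=0$ just after the jump. It holds for any $i$ just after a function of generation less than $i$ has entered. Therefore each of the generations $0,\dots,j-1$ supplies an entering function before $a_{j+1}$ does.

*The next generation.* The vertex of $\{b_j,c_j,a_{j+1}\}$ is $(1/\omega,-1/\omega)+O(\rho)$. The only positive functions there are $c_i=-Y-\nu X-\nu^2$ with $i>j$, and $c_{j+1}$ is the largest.

Now use frame $j+1$, in which $c_j=-Z+(1+1/\rho)X-1/\rho^2$. The triple $\{a_{j+1},c_{j+1},c_j\}$ is a basis. Its vertex has $Z=2+O(\rho)$ and $X=1/\rho+O(1)$, and $b_j$ is below the level there. So this is the next group. At its vertex $e_{j+1}=2X+O(1)$, later generations are at most $X+O(1)$, and all other functions are at most $O(1)$. Thus $e_{j+1}$ enters. The vertex moves to $(2,0)+O(\varphi)$, and $c_j$ leaves. ∎

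**THEOREM 1.** *For every $W>1$ and $n=4(m+1)\ge8$ there are $n$ points, with two weight values in $[1,W]$, and an initial group from which the algorithm takes at least $n^2/32$ iterations. Moreover $K(\epsilon,W)=\Omega(\log^2(1/\epsilon))$ for fixed $W>1$.*

PROOF. Take $\omega\le W$. By Lemma 1, the affine problem started at $\{a_0,c_0,e_0\}$ takes at least $m(m+7)/2\ge n^2/32$ iterations.

Each of its functions has the form $\ell=w(\alpha x+\eta y)-\beta$, with $w\in\{1,\omega\}$, $\eta=\pm1$ and bounded $\alpha,\beta$. For small $\zeta>0$, place a point of weight $w$ at
$$p_\ell=-\frac{1-\zeta^4\beta}{w}\left(\zeta\alpha,\ \eta\sqrt{1-\zeta^2\alpha^2}\right),$$
and put
$$\tilde\ell(x,y)=\zeta^{-4}\left(w\,|(\zeta^3x,\zeta^4y)-p_\ell|-1\right).$$
Running the algorithm on these points is equivalent to running it on the convex functions $\tilde\ell$. By Taylor's formula, $\tilde\ell-\ell$ and its gradient are $O(\zeta^2M^2)$ on $|x|,|y|\le M$, for $1\le M\le1/\zeta$.

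All vertices, basis determinants, multipliers, levels and differences of function values at vertices in Lemma 1 are rationals of $O(m)$ bits. So they are at most $2^{O(m)}$ in absolute value, and the nonzero ones are at least $2^{-O(m)}$.

Take $\zeta=2^{-Cm}$ with $C$ large. By the inverse function theorem, each of these bases has a nearby vertex for the $\tilde\ell$, with positive multipliers and with all strict comparisons preserved. The algorithm on the points therefore follows the affine algorithm, for some way of breaking ties.

In each of these iterations $r_{k+1}/r_k-1\ge2^{-O(m)}$. Since $\sqrt{F}\ge r_{k+1}$ everywhere, $\epsilon_k\ge2^{-O(m)}$ for $k<n^2/32$. Taking $m$ to be a small multiple of $L$ proves the last claim. ∎

**THEOREM 2.** $K(\epsilon,1)=\Omega(\log(1/\epsilon))$.

PROOF. Take $\omega=1$ and start from $\{a_m,b_m,c_m\}$. The analysis of the return used $\omega>1$ only to compare later generations, and now there are none. So each of the generations $0,\dots,m-1$ supplies an entering function. Convert to points as in Theorem 1. ∎

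Theorem 2 is stated in [5]. We include a proof because the example there does not run as described. The distance from $(0,-1)$ to its point $(x_i,y_i)$ decreases with $i$, so the listed circles shrink, while the radii $r_k$ must increase. The example above also restores the $\Omega(n)$ iteration bound of [5].

## An upper bound for bounded weights

From now on constants may depend on $W$, and iteration $k$ is called *step* $k$. Let $O^*$ be the optimal center. Apart from the trivial case of a single location, we may scale so that $F(O^*)=1$. All demand points and centers then lie within distance $1$ of $O^*$. Put
$$G_k=1-t_k\le v_k,\qquad \gamma_k=t_{k+1}-t_k .$$

All $p\in I_k$ satisfy $f_p(O_k)=t_k$. By optimality and minimality there are positive *multipliers* $\lambda_p$, of sum $1$, with $\sum\lambda_p\nabla f_p(O_k)=0$. Hence for all $x$,

$$\sum_{p\in I_k}\lambda_pf_p(x)=t_k+\mu|x-O_k|^2,\qquad 1\le\mu\le W^2 . \tag{2}$$

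Apply (2) to $I_k$ at $O^*$ and at $O_{k+1}$, and to $I_{k+1}$ at $O_k$. If $\lambda$ is the multiplier of $u_k$ in $I_{k+1}$, we get

$$|O_k-O^*|^2\le G_k,\qquad |O_{k+1}-O_k|^2\le\gamma_k,\qquad \lambda v_k\le(1+W^2)\gamma_k . \tag{3}$$

Since $v_k=f_{u_k}(O_k)-f_{u_k}(O_{k+1})+\gamma_k$, we have $G_k\le v_k\lesssim\sqrt{\gamma_k}\le\sqrt{G_k}$. So $G_k\le1/2$ after $O(1)$ steps, and from then on $\epsilon_k\lesssim\sqrt{G_k}$. The gradients of the $f_p$, $p\in I_k$, have lengths $2w_pr_k$ at $O_k$. Therefore no multiplier then exceeds $W/(W+1)$.

Fix a small constant $\delta>0$. Starting at the first $k\ge1$ with $G_k\le1/2$, divide the steps into *windows*. A window that starts with gap $G$ consists of as many steps as have total gain $\sum\gamma_k\le\delta G$, followed by one *closing* step. Each window multiplies the gap by less than $1-\delta$. It is therefore enough to count the steps in the $O(L)$ windows with $G\gtrsim\epsilon^2$, which we call the *counted* windows.

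In a nonclosing step $v_k\ge G/2$, so $u_k$ receives a multiplier $O(\delta)$ by (3). Hence $I_{k+1}=\{a,c,u_k\}$, where $a$ and $c$ have multipliers $\gtrsim1$ and lie in nearly opposite directions from $O_{k+1}$. Call $\{a,c\}$ the *pair* of the step. A *run* is a maximal sequence of consecutive nonclosing steps with the same pair. In the next two lemmas the constants do not depend on $\delta$.

**LEMMA 2.** *During a run with pair $\{a,c\}$, the signed distance of the center from the line $ac$, suitably oriented, increases at each step $k$ by some $d_k>0$. All centers of the run, including the one it ends at, are within $O(\sqrt{\delta G})$ of each other. The numbers $s_k=v_k/d_k$ satisfy $v_k\le s_k\lesssim1$, and for consecutive steps of the run*

$$\frac{v_{k+1}}{v_k}+\frac{s_{k+1}}{s_k}\le1+O(\delta). \tag{4}$$

*If $W=1$, the centers lie on the bisector of $ac$, $s_k$ is twice the distance of $u_k$ from the line $ac$, and (4) holds with right side $1$.*

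PROOF. Use coordinates $(z,h)$ with $a=(0,0)$ and $c=(e,0)$. At the center produced by the first step, both $z$ and $e-z$ are $\gtrsim1$. The equations $f_a=f_c=t$ give
$$z=\frac{e^2+t(w_a^{-2}-w_c^{-2})}{2e},\qquad h^2=\frac{t}{w_a^2}-z^2,\qquad \frac{d(h^2)}{dt}=\frac{1-z/e}{w_a^2}+\frac{z/e}{w_c^2}.$$
So during the run $z$ varies by $O(\delta G)$, and $h^2$ increases strictly, by at most $\delta G$ in all. Let $h_k$ be the coordinate of $O_k$, oriented to be positive after the first step.

By (3) and Taylor's formula, on any three consecutive centers $f_p-f_a$ agrees with an affine function of $h$ up to $O(\delta G)$. Suppose $h_{k+1}>0>h_{k+2}$. Then $h_k$ lies between them. The function $f_{u_k}-f_a$ is nonpositive at $O_{k+1}$ and $O_{k+2}$ and equals $v_k\ge G/2$ at $O_k$, which is impossible. So $h$ stays positive, all $d_k$ are positive, and the bound on distances follows.

Also $v_k\lesssim|O_{k+1}-O_k|\le d_k+O(\delta G)$ and $d_k\le1$. This gives the bounds on $s_k$.

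At $O_k,O_{k+1},O_{k+2}$ the function $f_{u_{k+1}}-f_a$ is at most $v_k$, equal to $v_{k+1}$, and zero, respectively. Hence
$$(1-O(\delta))v_{k+1}\le \frac{v_kd_{k+1}}{d_k+d_{k+1}},$$
which is (4). If $W=1$, then $z=e/2$, and $f_p-f_a$ is exactly affine in $h$ on this line, with slope $-2h(p)$. ∎

**LEMMA 3.** *A window contains at most two runs.*

PROOF. Suppose the steps $i,\dots,j$ form a run between two other runs of the window. Its pair differs from the preceding one, so it is $\{b,c\}$ with $b=u_{i-1}$ and $c\in I_{i-1}$. Likewise the following pair contains $b'=u_j$.

Put $x=O_{i-1}$, $t=t_{i-1}$ and $v=v_{i-1}$. Apply (2) to $I_{j+1}=\{b,c,b'\}$ at $x$. By Lemma 2 and (3),
$$\lambda_bv+\lambda_{b'}(f_{b'}(x)-t)\lesssim\delta G\lesssim\delta v .$$
Here $\lambda_b\gtrsim1$ and $\lambda_{b'}\lesssim\delta$, so $t-f_{b'}(x)\gtrsim v/\delta$.

In $I_{j+2}$, however, $b'$ has multiplier $\gtrsim1$. Since $F(x)=t+v$, (2) gives $t-f_{b'}(x)\lesssim v$. For small $\delta$ these bounds conflict. ∎

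**THEOREM 3.** *For every fixed $W>1$, $K(\epsilon,W)=\Theta(\log^2(1/\epsilon))$.*

PROOF. By (4) and the inequality of the means, $v_ks_k$ falls by a factor of at least $3$ at each step of a run. It stays between $G^2/4$ and $O(1)$. So a run in a counted window has $O(L)$ steps, and Lemma 3 gives $O(L^2)$ steps in all. The lower bound is Theorem 1. ∎

## A sharper bound for equal weights

Now let $W=1$, and regard $\delta$ as an absolute constant. We must show that the $O(L)$ counted runs have total length $O(L)$. By (4), both $v_k$ and $s_k$ decrease along a run. We first bound the steps in which $v_k$ falls noticeably, and then the others, in which $s_k$ falls sharply.

We use repeatedly that $f_p(y)-f_p(x)$ is an affine function of $p$, with gradient $-2(y-x)$. Note also that a group of three points is an acute triangle, and that no multiplier exceeds $1/2$.

Let $k\ge1$ and $b,c\in I_k$. Let $\mathbf n$ be a unit normal of the line $bc$, pointing toward the third point of $I_k$ if there is one. Define the *parent point* $p$ as follows.

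(i) If $|I_k|=3$, then $p$ is the third point.

(ii) If $|I_k|=2$ and $(O_{k-1}-O_k)\cdot\mathbf n>0$, choose $p\in I_{k-1}$ with $(p-b)\cdot\mathbf n>0$. It exists because $O_{k-1}$ is in the convex hull of $I_{k-1}$.

(iii) Otherwise $p=u_{k-1}$.

The *parent* $\pi(k)$ is the last step before $k$ at which $p$ entered, if there is one.

Call step $k$ a *push* if $I_{k+1}$ has three points, say $I_{k+1}=\{b,c,u_k\}$. For a push we use this pair, with $\mathbf n$ pointing toward $u_k$. This choice is admissible: $O_{k+1}-O_k$ is a positive multiple of $\mathbf n$ and the third point of $I_k$ stays covered, so that point is on the side of $u_k$.

**LEMMA 4.** (a) *If $\pi(k)$ exists, then $(O_{\pi(k)}-O_k)\cdot\mathbf n\le0$.*

(b) *One stay of a point in the group supplies a parent point of type (i) or (ii) to at most one push. A parent of type (iii) is not a push.*

PROOF. (a) Type (iii) is immediate. Otherwise $p=\bar p+\sigma\mathbf n$, with $\sigma>0$ and $\bar p$ in the segment $bc$. Put $y=O_{\pi(k)}$ and $\phi(q)=f_q(y)-f_q(O_k)$. Since $p$ is farthest from $y$ and $f_p(O_k)\le t_k$,
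$$\phi(p)\ge\max\{\phi(b),\phi(c)\}\ge\phi(\bar p)=\phi(p)+2\sigma(y-O_k)\cdot\mathbf n .$$

(b) Let the stay end at step $l$. It can serve a push $k$ with type (i) only if $k=l$ and $|I_{l+1}|=3$. It can serve with type (ii) only if $k=l+1$ and $|I_{l+1}|=2$. A parent of type (iii) produces a group of two points. ∎

**LEMMA 5.** *The sum of $\log(v_{\rm first}/v_{\rm last})$ over the counted runs is $O(L)$.*

PROOF. Call step $k$ *high* if $v_k>8G_k$. By (3) it is then a push, and $b,c$ have multipliers above $1/4$ in $I_{k+1}$. Suppose it has a parent. With $y$ and $\phi$ as above, let $V=F(y)-t_k\le v_{\pi(k)}$. By (2), $\phi(b),\phi(c)\ge-3V$. The point $u_k$ projects into the segment $bc$, so Lemma 4(a) gives $\phi(u_k)\ge-3V$. Hence

$$v_k\le4v_{\pi(k)} . \tag{5}$$

For type (iii), (3) gives $v_{k-1}\le4G_{k-1}$, so $v_k\le16G_{k-1}$.

Call the counted runs and closing steps *segments*; there are $O(L)$ of them. If the first step of a segment is high and has a parent of type (i) or (ii) in another segment, link the two segments. By Lemma 4(b), that parent is the last step of its segment, and the links form disjoint chains.

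Consider a chain of $q$ segments, from step $i$ to step $j$. By (5) it contributes at most $q\log4+\log(v_i/G_j)$ to the sum. At most four chains start with a parent point of type (i) or (ii) whose stay began before the first window. Each of these contributes $O(L)$. For the others $v_i\le16G_{i-1}$, so it remains to add up
$$\log\frac{G_{i-1}}{G_j}=\sum_{l=i-1}^{j-1}\log\frac{G_l}{G_{l+1}} .$$
A given $l$ occurs for at most five chains. Indeed, either $i=l+1$, or the point that entered at the chain's last step up to time $l$ is $u_l$ or has stayed in the group until time $l$. The total is therefore $O(L)$. ∎

Fix a small constant $\theta>0$. Step $k$ of a run is *flat* if $k+1$ belongs to the run and $v_{k+1}\ge(1-\theta)v_k$. Then $s_{k+1}\le\theta s_k$ by (4). A *stretch* is a maximal sequence of consecutive flat steps, and a *block* is five consecutive flat steps. By Lemma 5, the counted windows contain $O(L)$ nonflat steps, and hence $O(L)$ stretches.

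In the weighted example the center sweeps through the same scales again and again. The next four lemmas rule this out for a block when the weights are equal. Their constants do not depend on $\theta$, which is chosen last, and $X\ll Y$ means $X\lesssim\sqrt\theta\,Y$.

Fix a block $j,\dots,j+4$, with pair $\{a,c\}$. Choose $i\in\{j+1,j+2\}$ to maximize $s_{i+1}/s_i$, and put
$$J=j+5,\quad v=v_j,\quad d=d_j,\quad A=s_{j+4},\quad \tau=s_{i+1}d_i,\quad H=\sqrt\theta\,\tau/A,\quad S=\sqrt\theta\,\tau/d .$$
The choice of $i$ gives $A/s_j\le\theta^2(s_{i+1}/s_i)^2\asymp\theta^2\tau^2/v^2$. Since $d_k\asymp v/s_k$ in the block,

$$v\lesssim d\ll d_i\ll H\ll v/A,\quad A\ll s_{i+1}\ll1,\quad A\ll S\ll s_j,\quad AH=Sd\ll\tau,\quad v\ll SH . \tag{6}$$

Take coordinates $(h,z)$ with origin $O_j$ and with the $h$-axis in the direction in which the block moves, called *forward*. Then $O_j,\dots,O_J$ lie on this axis, and $h(O_J)\asymp v/A$. Since $O_J$ lies in the triangle $a,c,u_{j+4}$, the proof of Lemma 2 shows that $|h(a)|=|h(c)|\le A/2$. By (3), $v/A\lesssim\sqrt v$, so $\sqrt v\lesssim A$.

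Let the algorithm run until it stops at $O^*$. We consider only centers $O_k$ and points of groups $I_k$ with $k\ge j$. All these centers have $|O_k|\le2\sqrt v\lesssim A$, so all these points have $|p|=1+O(A)$.

Call $p$ *axial* if $|h(p)|\le C_1A$, where $C_1$ is a large constant. An axial point is within $O(A)$ of $(0,1)$ or of $(0,-1)$, and is called *top* or *bottom* accordingly. Orient the $z$-axis so that $z(u_{i+1})<0$, and name the pair so that $a$ is top and $c$ is bottom.

**LEMMA 6.** *Let $x=O_k$ with $k\ge j$.*

(a) *Every point of $I_k$ with multiplier at least $1/4$ is axial. The group $I_k$ contains a top and a bottom point, and $|z(x)|\lesssim v+A|h(x)|$.*

(b) *For $p\in I_k\cup\{u_k\}$ we have $h(p)h(x)\lesssim v+A|h(x)|$. If $h(x)>H$, then $h(p)\le S$. If $h(x)\le H$, then $h(p)\ge-C_1A$.*

(c) *If $h(u_k)\le S$, then $h(x)\ge-O(d)$.*

(d) *If $h(x)\le d_i/2$ and $q$ is a bottom point, then*
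$$F(x)-f_q(x)\ \ge\ F(O_{i+1})-f_q(O_{i+1})+\Omega(\tau+s_{i+1}|h(x)|).$$
*In particular $v_k\gtrsim\tau+s_{i+1}|h(x)|$ for such $x$, and $h(O^*)>d_i/2$.*

PROOF. Let $y$ be $O_j$ or $O_J$, so that $F(y)\le t_j+2v$.

(a) If $\lambda_p\ge1/4$, then (2) gives $f_p(y)=t_j+O(v)$ for both choices of $y$. Subtracting, we get $|h(p)|h(O_J)\lesssim v$, so $p$ is axial. These points carry total multiplier above $3/4$, and $\sum\lambda_pp=x=O(A)$. So they include a top and a bottom point. For any of them, $f_p(x)-f_p(O_j)=O(v)$ gives $p\cdot x=O(v)$, which bounds $z(x)$.

(b) From $f_p(x)\ge t_j\ge f_p(y)-2v$ and (a),
$$h(p)(h(x)-h(y))\lesssim v+A|h(x)| .$$
Taking $y=O_j$ gives the first claim, and with (6) the second. If $h(x)\le H$, then $h(O_J)-h(x)\gtrsim v/A+|h(x)|$. So $y=O_J$ gives the third.

(c) Suppose $h(x)<0$. The function $f_{u_j}-f_{u_k}$ is nonnegative at $O_j$ and nonpositive at $x$. Since $h(u_j)-h(u_k)\gtrsim s_j$, this gives $s_j|h(x)|\lesssim v+A|h(x)|$. Hence $|h(x)|\lesssim d$.

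(d) The vector $u_{i+1}-q$ has length $O(s_{i+1})$ and $h$-component $\gtrsim s_{i+1}$. The vector $O_{i+1}-x$ has $h$-component $\gtrsim d_i+|h(x)|$, and its $z$-component is $\ll d_i+|h(x)|$ in absolute value. So $f_{u_{i+1}}-f_q$ grows by $\Omega(\tau+s_{i+1}|h(x)|)$ from $O_{i+1}$ to $x$. For the last claims take $q\in I_k$, and note that $v_k=0$ at $O^*$. ∎

Call a time $k>J$ *rear* if $h(O_k)\le d_i/2$. At a rear time there is exactly one way to choose a top point and a bottom point in $I_k$ so that the third point, if any, is on the forward side of their line. For a nonaxial third point this follows from Lemma 6(b), since the point projects into the segment between the other two. If two points are near the same pole, exactly one of the two choices works.

Define the parent of a rear time using this pair and its forward normal $\mathbf n=(1,0)+O(A)$. If $\pi(k)\ge j$, then Lemmas 4(a) and 6(a) give, for $x=O_k$ and $y=O_{\pi(k)}$,

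$$h(y)\le h(x)+O(A)\,(v+|h(x)|+|h(y)|). \tag{7}$$

A rear step is *axial* if $u_k$ is axial. By Lemma 6(a) and (b), every other rear step is a forward push that keeps a top and a bottom point. For such a step the two definitions of parent agree.

Call the three points of $I_J$ *old* during the stay that includes time $J$. A parent point of a rear time that is not old entered at a step $\ge J$.

**LEMMA 7.** *For each constant $C$ there is a constant $C'$ with the following property. If $k>J$ and $h(O_k)\le Cd$, then the times $k,\pi(k),\pi^2(k),\dots$ are rear and have $h\le C'd$, up to and including the first whose parent point is old.*

PROOF. Put $R(x)=|x-O^*|-|O^*|$. By Lemma 6, $h(O^*)>d_i/2$ and $|z(O^*)|\ll h(O^*)$. Moving first along the $h$-axis and then vertically, we find that for centers with $h(x)\le d_i/4$,

$$R(x)=-(1+O(\sqrt\theta))\,h(x)+O(v). \tag{8}$$

Let $x=O_l$ be such a center, at a rear time with pair $\{b,b'\}$, and let $y=O_{\pi(l)}$. We have $(O^*-x)\cdot\mathbf n\ge0$, and $x-(b+b')/2$ is a nonnegative multiple of $\mathbf n$. So the affine function $\psi(p)=f_p(O^*)-f_p(x)$ satisfies $\psi((b+b')/2)\ge\psi(x)\ge0$. Since $\psi(b),\psi(b')\le G_l$, we get $|\psi(b)-\psi(b')|\le2G_l$. Thus the component of $O^*-x$ orthogonal to $\mathbf n$ is at most $G_l$. By Lemma 4(a),
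$$|y-O^*|\ge(O^*-y)\cdot\mathbf n\ge(O^*-x)\cdot\mathbf n\ge|x-O^*|-G_l .$$

So passing to the parent lowers $R$ by at most $G_l$. If $l$ and $\pi(l)$ are in the same run, then $\pi(l)=l-1$ and $y=x-d_{l-1}\mathbf n$, so $R$ is not lowered at all. By Lemma 3, a line of ancestors therefore suffers at most three losses per window. Their total is $O(G_j)=O(v)$.

Initially $R(O_k)\ge-O(d)$. If an ancestor has $h\le C'd$ and its parent point is not old, then its parent has $h\le d_i/4$ by (7). The parent also has $R\ge R(O_k)-O(v)$. So it has $h\le C'd$ by (8), for a suitable $C'$. In particular the parent is not $J$, and the induction continues. ∎

**LEMMA 8.** *For each constant $C$, at most three axial steps $l$ have $h(O_l)\le Cd$.*

PROOF. Call a time $k\ge J$ *far* if $h(O_k)>H$; thus $J$ is far. An *excursion* is a maximal interval of times after $J$ none of which is far.

Let $l$ be any axial step and $b$ any top point of $I_l$. By Lemma 6(c) and (d), $u_l$ is top, $h(O_l)\ge-O(d)$, and $v_l\gtrsim\tau$. Since $|u_l-b|\lesssim A$ and $AH\ll\tau$,

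$$f_{u_l}-f_b\gtrsim\tau\quad\text{at every center with }|h|\le H . \tag{9}$$

We first show:

(∗) *Unless $l+1$ is far, either $b$ leaves at step $l$, or $h(O_{l+1})<-H$ and $b$ leaves at step $l+1$.*

Indeed, if $b\in I_{l+1}$ and $l+1$ is not far, then (9) forces $h(O_{l+1})<-H$. By Lemma 6(c), step $l+1$ is not axial. So it removes its parent point, which is one of the two top points $b,u_l$. By (7) that point is not $u_l$.

Let $l_0$ be the last far time before $l$. By (9) and Lemma 6(c), $b$ cannot have entered at a step strictly between $l_0$ and $l$. So $b\in I_k$ for $l_0<k\le l$. Applied to an earlier axial step of the same excursion, (∗) would contradict this. Hence *an excursion contains at most one axial step*.

Now suppose $h(O_l)\le Cd$. Let $k$ be the earliest of $l,\pi(l),\pi^2(l),\dots$ that exceeds $l_0$, and let $p$ be its parent point. We claim that $p$ is old.

If not, then by Lemma 7 both $x=O_k$ and $y=O_{\pi(k)}$ have $h\le C'd$. So $\pi(k)<l_0$ and $p\in I_{l_0}$. Lemma 6(b), at times $l_0$ and $\pi(k)$, gives $|h(p)|\le S$. Then Lemma 6(c), (7) and Lemma 6(a) give $|x-y|\lesssim d$. The point $p$ is within $O(S)$ of a point $q\in I_k$ that is either $b$ or a bottom point. Since $f_p(x)\le f_q(x)$,
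$$F(y)-f_q(y)=f_p(y)-f_q(y)\lesssim Sd\ll\tau .$$
This contradicts (9) or Lemma 6(d). So $p$ is old.

It remains to show that $p$ leaves at step $l_0$ or during the excursion, since this can happen to each old point only once. If $p$ is of type (ii), it left at step $k-1$. If it is of type (i) and $k<l$, then step $k$ is not axial and removes it. So assume that $k=l$ and $p$ is the third point of $I_l$. We have $p\ne u_{J-1}$ by (7), because $d\ll h(O_{J-1})$. Two cases remain, and in both $|x|\lesssim d$.

*Case a: $p=c$.* Lemma 6(d) with $q=c$ gives $v_l\ge v_{i+1}+\Omega(\tau)$. The function $f_{u_l}-f_a$ is at most $v_{i+1}$ at $O_{i+1}$, so it is at most $v_{i+1}+O(Ad_i)$ at $x$. Hence $f_a(x)\ge t_l+\Omega(\tau)$, while $f_c(x)=t_l\ge t_j$. But
$$f_a(x)+f_c(x)=2t_j+2|x|^2-2(a+c)\cdot x=2t_j+O(Ad),$$
and $Ad\ll\tau$. So this case does not occur.

*Case b: $p=a$.* By (∗), $a$ leaves during the excursion unless $l+1$ is far and $a\in I_{l+1}$. Suppose so, and let $b'$ be the other top point of $I_l$. The vector $a-b'$ is a chord near the top of a circle about $O_l$, and $(a-b')\cdot\mathbf n>0$. So it points nearly forward. By Lemma 6(a), so does $O_{l+1}-O_l$. Therefore
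$$f_{b'}(O_{l+1})-t_{l+1}=2(a-b')\cdot(O_{l+1}-O_l)>0 .$$
This is impossible, because the new circle covers $I_l$. ∎

A later stretch *spans* the block if it moves forward, its first step has $s\ge s_j$, and its last step has $s\le A$.

**LEMMA 9.** *At most nine later stretches span a block.*

PROOF. By Lemma 6(a), the pair of a spanning stretch consists of a top and a bottom point. So its first step $k$ has $h(u_k)\gtrsim s_j$. By Lemma 6(b), $h(O_k)\le Cd$ for a constant $C$. Take $C'$ from Lemma 7, and let $Q$ be the set of nonaxial rear steps with $h\le C'd$.

Following parents from $k$, we stay in $Q$ until we meet an old parent point or one of the at most three axial steps with $h\le C'd$. By Lemma 4(b), a step of $Q$ has at most one child in $Q$, an axial step has at most two, and an old point is the parent point of at most one step of $Q$. So the first steps of all spanning stretches lie on at most nine paths in $Q$.

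From $k$, such a path can only continue through consecutive steps of the same run. Suppose it reaches the last step $l$ of the stretch. By Lemma 6(d),
$$d_l\ge v_l/A\gtrsim(d_i+|h(O_l)|)/\theta ,$$
so $l+1$ is not rear and the path ends. Thus each path contains the first step of at most one spanning stretch. ∎

**THEOREM 4.** $K(\epsilon,1)=\Theta(\log(1/\epsilon))$.

PROOF. By Theorem 2 and Lemma 5, it suffices to show that the counted windows contain $O(L)$ flat steps. Cut each of their $O(L)$ stretches into disjoint blocks, leaving at most four steps over, and ignore stretches with no block. We must show that there are $O(L)$ blocks.

Apply Lemma 6(a) to the earliest block. Every subsequent stretch moves nearly in the direction of that block or nearly opposite to it. We treat these two classes separately.

Represent each stretch or block by the interval $[\log_2(1/s_{\rm first}),\log_2(1/s_{\rm last})]$. By Lemma 2, all these intervals lie in a range of length $O(L)$. The blocks of one stretch give disjoint intervals of length at least $1$. By Lemma 9, the interval of a block is contained in those of at most nine later stretches of its class.

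Keep each stretch of the class independently with probability $1/2$. Call a block *free* if its stretch is kept and no later kept stretch contains its interval. Each block is free with probability at least $2^{-10}$. So it suffices to show that every outcome has $O(L)$ free blocks.

Start with the family of all integers in the range, regarded as one-point intervals. Insert the kept stretches from latest to earliest, each time deleting the members contained in the new interval. The family always covers all these integers, and there are $O(L)$ deletions in all.

Suppose the stretch being inserted has free blocks $B_1,\dots,B_q$, in order. For each even $r<q$, take a member of the family that covers an integer of $B_r$. It contains neither $B_{r-1}$ nor $B_{r+1}$. So these members are distinct and lie inside the new interval, and at least $(q-2)/2$ members are deleted. Summing over the kept stretches gives $O(L)$ free blocks. ∎

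The proof shows that, with equal weights, the gap $G_k$ falls below any $g\in(0,1/2)$ within $O(\log(1/g))$ iterations. If the demand points have integer coordinates in $[0,N]$, every squared radius is $O(N^2)$ and is rational with denominator $O(N^4)$. A nonzero gap is then at least $N^{-O(1)}$. So the algorithm finds the exact solution in $O(n\log N)$ arithmetic operations, compared with the $O(n\log^2N)$ given in [5].
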